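\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\hC}{\widehat{C}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Er}{\mathrm{Er}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\title{Limits of Sequential Extraction in\\ Generalized Co-sparse Factor Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rank-$r$ coefficient matrix in a multivariate generalized linear model is often
estimated by $r$ unit-rank fits, each using the earlier fits as an offset. We study how
many fits are really needed, for large i.i.d.\ samples with fixed dimensions, canonical
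links, known dispersions and free intercepts. For $r\ge6$ and signal strength $\tau\ge2$,
we construct a logistic model with normal predictors and polynomially many outcomes in
which globally optimal steps with negligible penalty need order $r\tau^2$ steps to halve
the estimation error. For $r\le M\lesssim r\tau^2$, their Kullback--Leibler risk after $M$
steps has exact order $\sqrt{r/M}$. With arbitrary tuning and locally optimal steps, at
least order $r\tau$ steps are needed. For globally optimal steps with negligible penalty,
at least two light-tailed predictors and at least three outcomes, we also determine when
finitely many steps are consistent for all weak signals at all outcome means. This happens
only when every outcome is Gaussian, or when the non-Gaussian outcomes share one Tweedie
power and the predictors follow one matching elliptical law. In all other cases there is
a rank-two model for which no fixed number of steps is consistent. A small example shows
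that the sequential part of the consistency theorem of Mishra, Dey, Chen and Chen (2020)
does not hold as stated.
\end{abstract}

\section{Introduction}\label{sec:intro}

Health surveys, genetic studies and annotation tasks record many outcomes per subject,
and these are frequently binary or counts. A low-rank coefficient matrix lets the outcomes
share information \citep{luo2018}, and sparse singular vectors make the latent factors
interpretable. Because a sparse singular value decomposition (SVD) is hard to fit in one
piece, it is attractive to fit one unit-rank layer, freeze it, and repeat. Our objective
is to find out what this strategy can achieve outside the linear model.

Under squared error loss the strategy rests on the theorem of \citet{eckart1936}.
\citet{mishra2017} proved its consistency with sparsity penalties, and \citet{chen2020}
gave high-dimensional error bounds. \citet{mishra2020} extended the method to mixed
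outcomes in their generalized co-sparse factor regression (GOFAR). Their Theorem~4.1
states that the sequential version, GOFAR(S), estimates each true layer at the rate
$n^{-1/2}$ and that all later layers vanish at this rate. They suggest a non-asymptotic
analysis as future work.

Work in optimization allows more steps than the rank. \citet{shalev2011} and
\citet{axiotis2021} analyzed greedy unit-rank methods that refit earlier layers. The
latter showed that $O(r\kappa\log(1/\epsilon))$ steps reduce the excess loss by a factor
$\epsilon$, where $\kappa$ is a restricted condition number, and discussed the tightness
of this bound over general convex losses. \citet{yao2016} gave upper bounds that also
hold without refitting. Exact deflation is known to break down for weighted least squares
\citep{srebro2003} and for tensors \citep{stegeman2010,ribot2024}. In statistics,
\citet{gail1984} showed that omitting an independent covariate biases a logistic slope,
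but not a linear or log-linear one. This suggests that the first step of GOFAR(S) can be
biased. It does not tell us whether, or how quickly, later steps repair the bias. We know
of no lower bound on the number of steps for a correctly specified generalized linear
model.

We give three results, all for fixed dimensions and $n\to\infty$. Theorem~\ref{th:steps}
gives matching upper and lower bounds for globally optimal steps with negligible penalty,
in a logistic model of rank $r\ge6$ with many outcomes. The number of steps needed is of
order $r\tau^2$, where $\tau$ is the standard deviation of each linear predictor. A lower
bound of order $r\tau$ holds for every tuning and every local solution.
Theorem~\ref{th:bias} shows that weak signals do not restore consistency of the globally
optimal steps. With $p\ge2$ light-tailed predictors and $q\ge3$ outcomes, any
non-quadratic Taylor term in a profile likelihood yields a rank-two model in which every
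fixed number of steps leaves a bias. In the same setting, Theorem~\ref{th:class} lists
all combinations of outcome families and predictor law that escape. Besides Gaussian
outcomes they form a one-parameter family, which contains Poisson outcomes with normal
predictors and gamma outcomes with predictors uniform on a disc.

Section~\ref{sec:model} introduces the model. Section~\ref{sec:proc} defines the
estimators and gives a small counterexample. Section~\ref{sec:theory} states the main
results, and Section~\ref{sec:dis} discusses their scope. The Supplementary Material
contains the proofs.

\section{The Model and Its Profile Likelihood}\label{sec:model}

We observe $n$ independent copies of $(x,y)\in\R^p\times\R^q$. Given $x$, the outcome
$y_k$ has density $\exp\{\theta y_k-b_k(\theta)\}$ with respect to a measure that is not
concentrated at a point, where
\[
\theta=\beta_k^*+x\T c_k^*,\qquad C^*=[c_1^*,\dots,c_q^*]\in\R^{p\times q}.
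\]
Known dispersions are absorbed into $y_k$ and $b_k$, and the intercept is the only control
variable. The cumulant function $b_k$ equals $+\infty$ outside its natural domain, whose
interior $\Theta_k$ is nonempty. We assume throughout:
\begin{itemize}
\item[\textbf{B1.}] $\E x=0$, and $\Gamma=\E xx\T$ is positive definite.
\item[\textbf{B2.}] Either $x$ is bounded, or $\E e^{t\|x\|}<\infty$ for all $t$ and each
$b_k$ is finite on $\R$, with $b_k$ and each of its derivatives growing at most
exponentially.
\end{itemize}
The true parameter $(\beta_k^*,c_k^*)$ lies in the open set $\mathcal D_k$ of pairs
$(\beta,c)$ such that $\beta+x\T c\in\Theta_k$ on the support of $x$.

Let $\mu_k=\E y_k$. Profiling out the intercept gives the convex functions
\begin{align*}
f_{nk}(c)&=\inf_\beta\frac1n\sum_{i=1}^n
  \{b_k(\beta+x_i\T c)-y_{ik}(\beta+x_i\T c)\},\\
\psi_k(c)&=\inf_\beta\{\E\, b_k(\beta+x\T c)-\mu_k\beta\},\qquad
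f_k(c)=\psi_k(c)-c\T\E(y_kx).
\end{align*}
Let $\mathcal O_k$ be the set of $c$ for which the second infimum is attained in
$\mathcal D_k$. It contains $0$ and $c_k^*$. By the implicit function theorem it is open,
and $\psi_k$ is smooth on it with positive definite Hessian. Moreover,
\[
\nabla f_k(c_k^*)=0,\qquad \nabla\psi_k(0)=0,\qquad
\nabla^2\psi_k(0)=\sigma_k^2\Gamma,\qquad \sigma_k^2=b_k''\{(b_k')^{-1}(\mu_k)\}.
\]
The function $\psi_k$ depends on the true parameter only through $\mu_k$. Any vector of
means $\mu\in\prod_kb_k'(\Theta_k)$ and any sufficiently small $C^*$ determine the
intercepts, so we index weak-signal models by $(\mu,C^*)$. We write
$L_n(C)=\sum_kf_{nk}(c_k)$ and $L(C)=\sum_kf_k(c_k)$.

\section{Sequential Estimation Procedures}\label{sec:proc}

\subsection{Greedy and blockwise estimators}

A sequential estimator starts at $\hC^{(0)}=0$ and sets
$\hC^{(j)}=\hC^{(j-1)}+\hat u_j\hat v_j\T$ with $\|\hat u_j\|=1$. GOFAR(S) chooses the
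increment $D$ by minimizing
\begin{equation}\label{eq:gcure}
nL_n(\hC^{(j-1)}+D)+\alpha\lambda\|W\circ D\|_1+(1-\alpha)\lambda\|D\|_F^2
\quad\text{subject to }\rank(D)\le1.
\end{equation}
Its weights are $W=|\widetilde D|^{-\gamma}$ entrywise, where $\gamma=1$ and
$\widetilde D$ is the unpenalized unit-rank fit at the same step. We consider two classes
of estimators.

An estimator is \emph{greedy} if, for each $j$,
\[
L_n(\hC^{(j)})\le\inf_{\rank(D)\le1}L_n(\hC^{(j-1)}+D)+o_p(1).
\]
In the models of our theorems this includes GOFAR(S) with globally solved steps,
$0\le\gamma\le1$ and $\lambda=o_p(n)$; see Section~\ref{s:transfer}. The regime
$\lambda=O(\sqrt n)$ of \citet{mishra2020} is thus covered.

An estimator is \emph{blockwise} if each $\hat u_j$ is arbitrary and $\hat v_j$ minimizes
\[
v\mapsto L_n(\hC^{(j-1)}+\hat u_jv\T)+\sum_k\pi_{jk}(v_k)
\]
for some convex functions $\pi_{jk}:\R\to[0,\infty]$ with $\pi_{jk}(0)=0$. The directions
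and the penalties may depend on the data in any way. For a fixed left vector, problem
\eqref{eq:gcure} is convex and has this form. The class therefore contains every sequence
of local minimizers of \eqref{eq:gcure}, with any weights and any tuning, including
cross-validation.

\subsection{A toy example}

Take $p=q=2$, $x\sim N(0,I_2)$, zero intercepts, and
\[
b_k(\theta)=\log(1+e^\theta)+\frac{\theta^2}{2},\qquad
C^*=\begin{pmatrix}2&2\\1&-1\end{pmatrix},\qquad
C_1^*=\begin{pmatrix}2&2\\0&0\end{pmatrix}.
\]
Each outcome is a Bernoulli variable plus a normal one, and $C_1^*$ is the leading SVD
layer of $C^*$. Assumptions A1--A5 of \citet{mishra2020} hold: the errors are
sub-Gaussian, the predictors are centered and nondegenerate, the singular values are
distinct, $b_k''\ge1$, and the unpenalized maximum likelihood estimator is
$\sqrt n$-consistent.

\begin{proposition}\label{pr:toy}
In this model, every blockwise estimator satisfies
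$\liminf_n\|\hC^{(1)}-C_1^*\|_F>0$ almost surely. The same holds for Bernoulli outcomes.
\end{proposition}

Hence no sequence of local minimizers has the property asserted for GOFAR(S) in
Theorem~4.1(i) of that paper. Its proof uses, in its own notation, the inequality
\[
\tr[\{B'(\Theta_1^*)-B'(\Theta^*)\}\T\Delta]\ \ge\ \gamma^l\tr[(\Theta_1^*-\Theta^*)\T\Delta]
\]
for a general perturbation $\Delta$. Strong convexity gives this for
$\Delta=\Theta_1^*-\Theta^*$, but not in general.

\section{Theoretical Properties}\label{sec:theory}

A biased first layer would matter less if a few more steps corrected the sum. We
therefore study $\hC^{(M)}$ for an arbitrary number of steps $M$. All limits are taken as
$n\to\infty$ with the model and $M$ fixed.

\subsection{The number of steps in a logistic model}

When all columns of $C^*$ have norm $\tau$, define
\[
\KL(C)=\frac{L(C)-L(C^*)}{q},\qquad \Er(C)=\frac1{q\tau}\sum_{k=1}^q\|c_k-c_k^*\|.
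\]
The first quantity is the Kullback--Leibler risk per outcome with the best intercepts.
The second is a relative error, with $\Er(0)=1$.

\begin{theorem}\label{th:steps}
There is an absolute constant $K$ with the following property. Let $r\ge6$, $p\ge r$,
$\tau\ge2$ and $q\ge K(r\tau)^5$. There is a matrix $C^*$ of rank $r$, with $r$ nonzero
rows and all columns of norm $\tau$, such that for Bernoulli outcomes with
$x\sim N(0,I_p)$ and zero true intercepts the following hold with probability tending to
one.
\begin{enumerate}
\item[(i)] For every greedy estimator and $r\le M\le r\tau^2/K$,
\[
\frac1K\sqrt{\frac rM}\le\KL(\hC^{(M)})\le K\sqrt{\frac rM},
\qquad \Er(\hC^{(M)})>\frac12 .
\]
\item[(ii)] For every greedy estimator and $M\ge r\tau^2$,
\[
\Er(\hC^{(M)})\le K\exp\{-M/(Kr\tau^2)\}.
\]
\item[(iii)] For every blockwise estimator and $r\le M\le r\tau/K$,
\[
\KL(\hC^{(M)})\ge\frac{r}{KM},\qquad \Er(\hC^{(M)})>\frac12 .
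\]
\end{enumerate}
\end{theorem}

By (i) and (ii), halving the error takes order $r\tau^2$ greedy steps. By (iii), no bound
on the number of steps in terms of the rank alone is possible, however the method is
tuned. The difficulty belongs to the procedure, since the joint reduced-rank maximum
likelihood estimator is consistent \citep{bura2018}. With the same $C^*$ and the same
predictors, Gaussian or Poisson outcomes need only $r$ greedy steps, by
Theorem~\ref{th:class} below.

The proof compares two curvatures. At distance $\rho\ge1$ from the origin, $f_k$ has
curvature of order $\rho^{-3}$ in the radial direction and $\rho^{-1}$ in the others. In
particular its condition number at $c_k^*$ is of order $\tau^2$. A unit-rank step moves
all columns in one common direction, which is far from radial for most of them, so most
columns can advance only a little.

\subsection{The bias under weak signals}

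Given $\mu$, let $m=m(\mu)\in\{3,4,\dots,\infty\}$ be the lowest degree above two at
which the Taylor series of some $\psi_k$ at the origin has a nonzero term. For example,
$m=4$ for every $\mu$ if the predictors are normal and some outcome is Bernoulli; see
\eqref{eq:taylor}.

\begin{theorem}\label{th:bias}
Assume \textbf{B1}--\textbf{B2}, $p\ge2$ and $q\ge3$, and fix $\mu$ with $m<\infty$.
There are a rank-two matrix $A$ and constants $K,\varepsilon_0>0$ such that the following
holds in the model $(\mu,C^*)$ with $C^*=\varepsilon A$ and
$0<\varepsilon\le\varepsilon_0$. For every greedy estimator and every $M\ge1$, with
probability tending to one,
\[
K^{-M^2}\varepsilon^{1+(m-2)(M-1)}\le\|\hC^{(M)}-C^*\|_F
\le K^{M}\varepsilon^{1+(m-2)(M-1)} .
\]
\end{theorem}

The threshold $\varepsilon_0$ does not depend on $M$. A single rank-two model therefore
defeats every fixed number of steps, and also every data-driven number of steps that is
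bounded in probability.

\subsection{When finitely many steps suffice}

For real $N\ge p$, let $\mathcal U_{p,N}$ be the rotation-invariant law on $\R^p$ under
which $\|x\|^2/N$ has the $\mathrm{Beta}\{p/2,(N-p)/2\}$ distribution, with $\|x\|^2=p$ if
$N=p$. For integer $N$ this is the law of $p$ coordinates of a uniform point on the
sphere of radius $\sqrt N$ in $\R^N$. Put $\mathcal U_{p,\infty}=N(0,I_p)$. We say that an
outcome has \emph{type $N$} if, for some $a>0$,
\begin{equation}\label{eq:type}
b''(\theta)=
\begin{cases}
a|\theta-\theta_0|^{-N/2}\ \text{on a half-line $\Theta$ with endpoint $\theta_0$},&N<\infty,\\
ae^{s\theta}\ \text{on $\R$, with $s\ne0$},&N=\infty.
\end{cases}
\end{equation}
Up to affine changes of the outcome, these are the Tweedie families with variance power
$N/(N-2)$ \citep{jorgensen1987}. The limiting case $N=2$ has an exponential variance
function.

\begin{theorem}\label{th:class}
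Fix the outcome families and the law of $x$. Assume \textbf{B1}--\textbf{B2}, $p\ge2$ and
$q\ge3$. The following are equivalent.
\begin{enumerate}
\item[(a)] For every $\mu$ and all sufficiently small $C^*$, every greedy estimator is
consistent for $C^*$ after $\rank(C^*)$ steps.
\item[(b)] For every $\mu$ and all sufficiently small $C^*$ of rank two, some greedy
estimator is consistent for $C^*$ after some fixed number of steps, which may depend on
$(\mu,C^*)$.
\item[(c)] Either all outcomes are Gaussian, or there is $N\in[p,\infty]$ such that
$\Gamma^{-1/2}x\sim\mathcal U_{p,N}$ and every non-Gaussian outcome has type $N$.
\end{enumerate}
If all outcomes are Gaussian, or (c) holds with $N=\infty$, then (a) holds without the
restriction to small $C^*$.
\end{theorem}

Table~\ref{tab:class} gives the common cases. A single Bernoulli outcome rules out (b)
for every predictor law satisfying \textbf{B1}--\textbf{B2}. Even under (c), the proof
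shows that the extracted layers come from the SVD of
$\Gamma^{1/2}C^*\mathrm{diag}(\sigma_1,\dots,\sigma_q)$. When the $\sigma_k$ differ, these
need not be the layers of $\Gamma^{1/2}C^*$.

\begin{table}[ht]
\centering
\caption{Predictor laws for which (a) holds, with canonical links.}\label{tab:class}
\begin{tabular}{lcl}
\hline
Outcome & Type & Law of $\Gamma^{-1/2}x$\\
\hline
Gaussian & -- & any\\
Poisson & $\infty$ & standard normal\\
Gamma & $4$ & $\mathcal U_{p,4}$, $p\le4$ (uniform on a disc if $p=2$)\\
Inverse Gaussian & $3$ & $\mathcal U_{p,3}$, $p\le3$ (uniform on a sphere if $p=3$)\\
Bernoulli, binomial, negative binomial & -- & none\\
\hline
\end{tabular}
\end{table}

\section{Discussion}\label{sec:dis}

Our results limit the non-asymptotic theory that sequential extraction can have. Outside
the cases of Theorem~\ref{th:class}(c), an error bound for a fixed number of greedy steps
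must contain a term that does not vanish with $n$. For logistic outcomes, a bound on the
risk that is uniform in the signal strength and the number of outcomes cannot be smaller
than order $\sqrt{r/M}$. Running more steps does help, as Theorem~\ref{th:steps}(ii)
shows, but the number of steps then no longer estimates the rank.

The lower bounds rely on earlier layers being frozen. They do not apply to methods that
refit, or to the parallel procedure GOFAR(P) started from a consistent estimator.
Several questions remain. We do not know whether suitably chosen blockwise steps can
attain the order $r\tau$ of Theorem~\ref{th:steps}(iii). We have not determined the
strong-signal rates for $r\le5$ or optimized the number of outcomes. Finally, the
condition $q\ge3$ is used only to avoid a cancellation between two outcomes in
Lemma~\ref{le:choice}, and we leave the classification for $q=2$ open.

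\appendix
\section{Supplementary Material}

\subsection{Passage to the population}\label{s:transfer}

Consider sequences $C^{(0)}=0,C^{(1)},\dots$ with increments of rank at most one. Such a
sequence is a \emph{greedy path} if each increment minimizes $L(C^{(j-1)}+D)$ over
$\rank(D)\le1$. It is a \emph{descent path} if each $f_k$ is nonincreasing along the
segment from $c_k^{(j-1)}$ to $c_k^{(j)}$. A greedy step performs an exact line search in
every column, so greedy paths are descent paths. Call $C$ \emph{regular} if, for every
$k$ and every unit vector $u$, the minimum of $f_k$ on the line $c_k+\R u$ is attained in
$\mathcal O_k$.

\begin{lemma}\label{le:transfer}
(i) If all points of all greedy paths are regular, then for a greedy estimator the
distance from $\hC^{(M)}$ to the set of $M$th points of greedy paths tends to zero in
probability.

(ii) If $\mathcal O_k=\R^p$ for all $k$, then every matrix is regular. Moreover, almost
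surely, a blockwise estimator $(\hC^{(0)},\dots,\hC^{(M)})$ is bounded for large $n$ and
all its limit points are descent paths.
\end{lemma}

\begin{proof}
By the strong law and convexity, the unprofiled sample losses converge almost surely,
uniformly on compact subsets of $\mathcal D_k$. Convexity in $\beta$ then gives
$f_{nk}\to f_k$ uniformly on compact subsets of $\mathcal O_k$.

(i) Passing to a subsequence, we may assume that the $o_p(1)$ terms tend to zero almost
surely. Fix a sample point. Suppose that along a subsequence $\hC^{(j-1)}\to C$, a regular
matrix, and $\hat u_j\to u$. Let $h_k(u)$ be the unique minimizer of
$h\mapsto f_k(c_k+hu)$. The convex functions
$h\mapsto f_{nk}(\hat c_k^{(j-1)}+h\hat u_j)$ converge uniformly near $h_k(u)$, and
$\hat v_{jk}$ minimizes them up to $o(1)$. Hence $\hat v_j\to h(u)$ and
$L_n(\hC^{(j)})\to L\{C+uh(u)\T\}$. Comparison with the increment $u'h(u')\T$ gives
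\[
L\{C+uh(u)\T\}\le L\{C+u'h(u')\T\}\qquad\text{for every unit vector }u'.
\]
The limit is therefore a greedy step from $C$. By induction on $j$, every subsequence has
a further subsequence that converges to a greedy path.

(ii) Each $f_k$ is finite and strictly convex and has a minimizer, so it is coercive.
This gives regularity. It also shows that the sets $\{f_{nk}\le f_{nk}(0)\}$ eventually
lie in a fixed ball. For $h$ between $0$ and $\hat v_{jk}$ we have
$\pi_{jk}(h)\le\pi_{jk}(\hat v_{jk})$. Thus $f_{nk}$ attains its minimum over the $j$th
segment at the endpoint, and by convexity it is nonincreasing along that segment. This
gives boundedness, and the monotonicity passes to the limit.
\end{proof}

We can now verify the claim about GOFAR(S) in Section~\ref{sec:proc}. Under the hypothesis
of (i), suppose that its first $j-1$ steps are greedy. The proof of (i) shows that the
unpenalized fit $\widetilde D$ at step $j$ is $O_p(1)$. For $0\le\gamma\le1$, the penalty
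in \eqref{eq:gcure} at $\widetilde D$ is then $O_p(\lambda)=o_p(n)$. So a global minimizer
of \eqref{eq:gcure} is greedy at step $j$ as well.

\subsection{Proof of Proposition \ref{pr:toy}}

In both models $\mathcal O_k=\R^2$, $\mu_k=1/2$, and $b_k(\theta)-\theta/2$ is even. The
profiled intercept is therefore zero. Gaussian integration by parts gives
$\nabla\psi_k(c)=c\,\E b_k''(\|c\|Z)$ with $Z\sim N(0,1)$. The derivative of $f_k$ in the
first coordinate at $(2,0)\T$ is thus
\[
2\{\E b_k''(2Z)-\E b_k''(\sqrt5Z)\}>0,
\]
because $b_k''(\theta)$ decreases strictly in $|\theta|$. So $(0,C_1^*)$ is not a descent
path, and Lemma~\ref{le:transfer}(ii) applies. \qed

\subsection{Proof of Theorem \ref{th:steps}}

In this subsection, $\lesssim$, $\asymp$ and $K$ involve absolute constants only. Here
$\mathcal O_k=\R^p$. By Lemma~\ref{le:transfer}, it suffices to prove the bounds for greedy
paths and descent paths, with room to spare in the constants.

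\paragraph{One outcome.}
Drop the index $k$. Write $c^*=\tau w$ with $\|w\|=1$, and put $\rho=\|c\|$ and
$s=w\T c$. By symmetry, $\psi(c)=g(\rho)$, where
\[
g(\rho)=\E\log\{2\cosh(\rho Z/2)\}=a\rho+\E\log(1+e^{-\rho|Z|}),\qquad a=(2\pi)^{-1/2}.
\]
A change of variables gives $g''(\rho)=\E Z^2b''(\rho Z)\asymp(1+\rho)^{-3}$. Integrating,
\[
g'(\rho)\asymp\frac{\rho}{1+\rho},\qquad a-g'(\rho)\asymp\frac1{(1+\rho)^2},\qquad
g(\rho)-a\rho\asymp\frac1{1+\rho}.
\]
Hence $f(c)=g(\rho)-g'(\tau)s=T_1+T_2+T_3$, with nonnegative terms
\begin{equation}\label{eq:three}
T_1=g(\rho)-a\rho\asymp\frac1{1+\rho},\quad
T_2=\{a-g'(\tau)\}\rho\asymp\frac{\rho}{\tau^2},\quad
T_3=g'(\tau)(\rho-s)\asymp\rho-s.
\end{equation}
In particular $f\gtrsim1/\tau$ and $f(0)=\log2<1$. The Hessian of $f$ has eigenvalue
$g''(\rho)$ along $c$ and $g'(\rho)/\rho\asymp(1+\rho)^{-1}$ on the orthogonal complement.
Also,
\begin{equation}\label{eq:excess}
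f(c)-f(c^*)=\int_\rho^\tau(t-\rho)g''(t)\,dt+T_3 .
\end{equation}
Restricting the integral to $[\rho,2\rho+1]$ gives
\begin{equation}\label{eq:short}
f(c)-f(c^*)\gtrsim(1+\rho)^{-1}\qquad\text{if }\rho\le\tau/10 .
\end{equation}
For a unit vector $u$ at angle $\varphi$ to $w$, put
$\zeta(u)=\min(\cot^2\varphi,\tau^2)$. The first lemma limits how far a column can move.

\begin{lemma}\label{le:move}
Let $c_j-c_{j-1}\in\R u_j$ for $j=1,\dots,\ell$. Suppose that $f(c_0)\le1$ and that $f$ is
nonincreasing along each segment. With $\rho_j=\|c_j\|$ and $\zeta_j=\zeta(u_j)$,
\begin{align}
\rho_\ell&\le2\rho_0+K\Big\{1+f(c_0)\sum_j\zeta_j\Big\},\label{eq:moveA}\\
\rho_\ell&\le2\rho_0+K\Big\{1+\log\tau\sum_jf(c_{j-1})\zeta_j\Big\}.\label{eq:moveB}
\end{align}
\end{lemma}

\begin{proof}
Let $\Delta_j=f(c_{j-1})-f(c_j)$ and
\[
Q=1+\max_jf(c_{j-1})\zeta_j+\Big(\sum_j\sqrt{\Delta_j\zeta_j}\Big)^2 .
\]
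We have $\sum_j\Delta_j\le f(c_0)$ and
$\sum_j\Delta_j/f(c_{j-1})\le\log\{f(c_0)/f(c_\ell)\}\lesssim\log\tau$. By the
Cauchy--Schwarz inequality, both claims follow once we show $\rho_\ell\le2\rho_0+KQ$.

If some $\zeta_j=\tau^2$, this holds because
$\rho_\ell\lesssim\tau^2f(c_\ell)\le\zeta_jf(c_{j-1})$ by \eqref{eq:three}. So assume
$\zeta_j=\cot^2\varphi_j$ for all $j$. Put $S=2\rho_0+K_1Q$ for a large constant $K_1$,
and suppose that $w\T c_\ell\ge S$. The polygonal path then has a subpath on which $s$
runs from $S/2$ to $S$ and stays between these values. Let $h_j$ be the length of the
part of this subpath that lies in the $j$th segment.

On that part, $\rho-s\lesssim f(c_{j-1})\le1$, so $\rho\asymp S$. The angle $\vartheta$
between $c$ and $w$ satisfies
\[
\sin^2\vartheta\le\frac{2(\rho-s)}{\rho}\lesssim\frac{f(c_{j-1})}{S}
\le\frac{\sin^2\varphi_j}{K_1},
\]
since $Q\ge f(c_{j-1})(1+\cot^2\varphi_j)$. For large $K_1$, the sine of the angle between
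$c$ and $u_j$ is therefore at least $\sin\varphi_j-\sin\vartheta\ge\frac12\sin\varphi_j$.
So the second derivative of $f$ along $u_j$ is $\gtrsim\sin^2\varphi_j/S$. A nonincreasing
function with second derivative at least $\kappa$ falls by at least $\kappa h^2/2$ over an
interval of length $h$. Hence $h_j^2\sin^2\varphi_j\lesssim S\Delta_j$, and
\[
\frac S2\le\sum_jh_j|\cos\varphi_j|\lesssim\sqrt S\sum_j\sqrt{\Delta_j\zeta_j}
\le\frac{S}{\sqrt{K_1}} .
\]
This is impossible for large $K_1$. Thus $w\T c_\ell<S$, and $\rho_\ell\le S+K$ by
\eqref{eq:three}.
\end{proof}

The second lemma guarantees progress. Its first part is the standard smoothness argument
for greedy methods \citep{shalev2011}, applied with the local curvature.

\begin{lemma}\label{le:progress}
For every $c$ and every unit vector $u$,
\[
f(c)-\min_hf(c+hu)\gtrsim(1+\rho)\{u\T\nabla f(c)\}^2 .
\]
Moreover, with $\xi=(1+\rho)\|\nabla f(c)\|^2$,
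\begin{equation}\label{eq:xi}
T_3\lesssim\xi,\qquad T_1\lesssim\xi^{1/3}+1/\tau,\qquad f(c)-f(c^*)\lesssim\tau^2\xi .
\end{equation}
\end{lemma}

\begin{proof}
We have $\|\nabla f\|\le2a<1$, and the Hessian has norm $\lesssim(1+\rho)^{-1}$ within
distance $(1+\rho)/2$ of $c$. The step $h=-\kappa(1+\rho)u\T\nabla f(c)$, with a small
absolute constant $\kappa$, proves the first claim. Next,
\[
\|\nabla f(c)\|^2=\{g'(\rho)-g'(\tau)\}^2+2\,\frac{g'(\rho)}{\rho}\,T_3 ,
\]
which gives $T_3\lesssim\xi$. If $2\rho+1\le\tau$, then
$g'(\tau)-g'(\rho)\gtrsim(1+\rho)^{-2}$, so $\xi\gtrsim T_1^3$. Otherwise
$T_1\lesssim1/\tau$. Finally,
\[
|g'(\rho)-g'(\tau)|\gtrsim\big|(1+\rho)^{-2}-(1+\tau)^{-2}\big|
\gtrsim\frac{|\rho-\tau|}{(1+\rho)\tau^2}.
\]
The integral in \eqref{eq:excess} is at most $|\rho-\tau|\,|g'(\rho)-g'(\tau)|$, which is
therefore $\lesssim\tau^2\xi$.
\end{proof}

\paragraph{The coefficient matrix.}
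A bar denotes an average over the $q$ outcomes. Let $\nu=9/4$, and let $\mathcal V$ be the
span of the first $r$ coordinate vectors. Draw $w_1,\dots,w_q$ independently and uniformly
from the unit sphere of $\mathcal V$, and set $c_k^*=\tau w_k$. The rank is $r$ almost
surely. We claim that, with positive probability,
\begin{equation}\label{eq:design}
\overline{\zeta(u)^\nu}\lesssim r^{-\nu},\quad\text{and hence}\quad
\overline{\zeta(u)}\lesssim1/r,\qquad\text{for all unit }u\in\R^p.
\end{equation}
Indeed, $\zeta(u)$ is a nondecreasing function of $|w\T u'|$, where $u'$ is the projection
of $u$ on $\mathcal V$. If $\|u'\|=1$, then $\cot^2\varphi$ is a ratio of independent
$\chi^2_1$ and $\chi^2_{r-1}$ variables. Since $r-1\ge5>2\nu$, we get
$\E\{r\zeta(u)\}^\nu\le K_0$ for all $u$, with an absolute constant $K_0\ge1$. The variable
$\{r\zeta(u)\}^\nu$ lies in $[0,(r\tau^2)^\nu]$. By Chernoff's bound, its average exceeds
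$2K_0$ with probability at most $\exp[-q/\{3(r\tau^2)^\nu\}]$. It is also Lipschitz in
$u'$ with constant $\lesssim(r\tau)^7$. It thus suffices to take a union bound over a net
of $\exp\{O(r\log(r\tau))\}$ points in the unit ball of $\mathcal V$, which succeeds for
$q\ge K(r\tau)^5$. Fix a realization of rank $r$ that satisfies \eqref{eq:design}.

\paragraph{Descent paths.}
By \eqref{eq:moveA} and \eqref{eq:design}, every descent path has
$\overline{\rho_M}\lesssim M/r$ for $M\ge r$. By Markov's inequality, nine tenths of the
columns have $\rho_M\lesssim M/r$. If $M\le r\tau/K$ with $K$ large, these columns have
$\rho_M\le\tau/10$. Then $\Er\ge0.81$, and \eqref{eq:short} gives $\KL\gtrsim r/M$. This
proves (iii).

\paragraph{Upper bounds for greedy paths.}
A greedy path stays in $\mathcal V$. Indeed, projecting an increment on $\mathcal V$
preserves each $s$ and strictly reduces the norm of any column that had left
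$\mathcal V$. The gradients therefore also lie in $\mathcal V$. For each column, write
$F_j$, $\xi_j$ and $T_{3,j}$ for the values of $f$, $\xi$ and $T_3$ after step $j$, and put
$\Delta_j=F_{j-1}-F_j$. The greedy step is at least as good as a line search in any of the
$r$ coordinate directions. Lemma~\ref{le:progress} then gives
\begin{equation}\label{eq:drop}
\overline{\xi_{j-1}}\lesssim r\,\overline{\Delta_j},\qquad\text{so that}\qquad
\sum_{j\ge1}\overline{T_{3,j-1}}\lesssim r .
\end{equation}

The term $T_2$ needs a separate argument, because a column may overshoot $c^*$. Let
$M_0=\lfloor r\tau^2\rfloor$. For each column, let $\ell$ be the first $j\le M_0$ at which
$T_2>\max(T_1,T_3)$, and put $\Lambda=F_\ell$. If there is no such $j$, put $\Lambda=0$.
By \eqref{eq:xi}, the bound $T_3\le1$ and the monotonicity of $F_j$,
\begin{equation}\label{eq:Fj}
F_j\lesssim\xi_j^{1/3}+1/\tau+\Lambda\qquad(0\le j\le M_0).
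\end{equation}

We show that $\overline\Lambda\lesssim1/\tau$. When $\ell$ exists, let $i<\ell$ be the last
index at which $T_1=\max(T_1,T_2,T_3)$; the index $0$ has this property. Then
$\rho_i\lesssim\tau$, and $F_j\le3T_{3,j}$ for $i<j<\ell$. Apply \eqref{eq:moveA} to step
$i+1$ and \eqref{eq:moveB} to steps $i+2,\dots,\ell$. This gives
\begin{equation}\label{eq:over}
\tau^2\Lambda\lesssim\rho_\ell\lesssim
\tau+\max_{j\le M_0}\zeta_j+\log\tau\sum_{j\le M_0}T_{3,j-1}\zeta_j .
\end{equation}
By \eqref{eq:design}, $\sum_{j\le M_0}\overline{\zeta_j^\nu}\lesssim\tau^2r^{1-\nu}$. So
the maximum in \eqref{eq:over} has average $\lesssim\tau^{2/\nu}=\tau^{8/9}$. H\"older's
inequality, $T_3\le1$ and \eqref{eq:drop} give
\[
\sum_{j\le M_0}\overline{T_{3,j-1}\zeta_j}
\lesssim r^{1-1/\nu}(\tau^2r^{1-\nu})^{1/\nu}=\tau^{8/9}.
\]
Since $\tau^{8/9}\log\tau\lesssim\tau$, we obtain $\overline\Lambda\lesssim1/\tau$.

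Now average \eqref{eq:Fj}, using Jensen's inequality and \eqref{eq:drop}. For a suitable
constant $K_2$, the nonincreasing sequence $z_j=\overline{F_j}-K_2/\tau$ satisfies
$z_j\lesssim\{r(z_j-z_{j+1})\}^{1/3}$ for $j\le M_0$. As long as $z_{j+1}>0$, it follows
that
\[
z_{j+1}^{-2}-z_j^{-2}\ge2(z_j-z_{j+1})/z_j^3\gtrsim1/r .
\]
Consequently,
\begin{equation}\label{eq:upper}
\KL(C^{(j)})\le\overline{F_j}\lesssim\sqrt{r/j}+1/\tau\lesssim\sqrt{r/j}
\qquad(1\le j\le M_0).
\end{equation}
This is the upper bound in (i).

By \eqref{eq:drop} and the last part of \eqref{eq:xi}, each step multiplies $\KL$ by at
most $1-1/(Kr\tau^2)$. Together with \eqref{eq:upper} at $j=M_0$, this gives
$\tau\KL(C^{(M)})\lesssim\exp\{-M/(Kr\tau^2)\}$ for $M\ge M_0$. The Hessian of $f$ is
$\gtrsim\tau^{-3}I$ within distance $\tau$ of $c^*$. By convexity,
$\tau\{f(c)-f(c^*)\}\gtrsim\min(t^2,t)$ for $t=\|c-c^*\|/\tau$. Hence
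$\Er\lesssim\sqrt{\tau\KL}+\tau\KL$, which proves (ii).

\paragraph{Lower bound for greedy paths.}
The upper bound now yields the lower bound, because by \eqref{eq:moveA} a column with a
small loss moves slowly. Put $Y_j=\overline{\sqrt{\rho_j}}$. Let $r\le i\le M_0$ and
$i\le j\le16i$. Take square roots in \eqref{eq:moveA} for steps $i+1,\dots,j$ and average.
The Cauchy--Schwarz inequality, \eqref{eq:design} and \eqref{eq:upper} give
\[
Y_j\le\sqrt2\,Y_i+K\{1+(\overline{F_i}\,i/r)^{1/2}\}\le\sqrt2\,Y_i+K'(i/r)^{1/4}.
\]
We have $Y_r\lesssim1$ by the bound for descent paths. Since $\sqrt2<16^{1/4}$, iteration
over $i=r,16r,16^2r,\dots$ gives $Y_M\lesssim(M/r)^{1/4}$ for $r\le M\le M_0$. Thus nine
tenths of the columns have $\rho_M\lesssim\sqrt{M/r}$. If $M\le r\tau^2/K$ with $K$ large,
these columns have $\rho_M\le\tau/10$. Then $\Er\ge0.81$, and \eqref{eq:short} gives
$\KL\gtrsim\sqrt{r/M}$. This completes (i). \qed

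\subsection{Proof of Theorem \ref{th:bias}}\label{s:bias}

The map $C\mapsto\Gamma^{1/2}C\,\mathrm{diag}(\sigma_1,\dots,\sigma_q)$ preserves rank and
changes norms by bounded factors. We work in these \emph{standardized coordinates}, in
which
\[
\psi_k(c)=\psi_k(0)+\tfrac12\|c\|^2+P_k(c)+O(\|c\|^{m+1}).
\]
The $P_k$ are homogeneous polynomials of degree $m$, not all zero, and the expansion may
be differentiated. Since $q\ge3$, the pairwise sums of the $P_k$ cannot all vanish.
Relabel the outcomes so that $P_1+P_2\ne0$.

For orthonormal $a_1,a_2\in\R^p$ and an angle $\omega$, put
$e_1=(\cos\omega,\sin\omega)\T$ and $e_2=(-\sin\omega,\cos\omega)\T$. Define
\begin{gather*}
A=[A_1,A_2]=a_1e_1\T+t\,a_2e_2\T,\qquad S=\sum_{k=1}^2e_{1k}e_{2k}\nabla^2P_k(A_k),\\
J=(I-a_2a_2\T)\sum_{k=1}^2e_{1k}\{\nabla P_k(A_k)-\nabla P_k(e_{1k}a_1)\}.
\end{gather*}

\begin{lemma}\label{le:choice}
One can choose $a_1,a_2,\omega$ and $t\in(0,1)$ so that $a_2\T SJ\ne0$.
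\end{lemma}

\begin{proof}
The vector $J$ is a polynomial in $t$, with $J(0)=0$ and $J'=(I-a_2a_2\T)Sa_2$. Hence
$2a_2\T SJ=(\|J\|^2)'$, and it suffices to find a choice with $J\not\equiv0$. Suppose there
is none. Then $a_1\T Sa_2=0$ always. Dividing by $\sin\omega\cos\omega$ and using
continuity,
\[
a_1\T\nabla^2P_1(A_1)a_2=a_1\T\nabla^2P_2(A_2)a_2\qquad\text{for all }a_1,a_2,\omega,t.
\]
At $t=\omega=0$, Euler's identity gives $a_2\T\nabla P_1(a_1)=0$ for all orthonormal pairs.
So $P_1$ is constant on the unit sphere, that is, $P_1=\kappa_1\|c\|^m$. In the same way,
$t=0$ and $\omega=\pi/2$ give $P_2=\kappa_2\|c\|^m$. At $t=1$ and $\omega=\pi/4$ the
identity reads $-\kappa_1m(m-2)/2=\kappa_2m(m-2)/2$. This contradicts $P_1+P_2\ne0$.
\end{proof}

Fix such an $A$, append $q-2$ zero columns, and let $C^*=\varepsilon A$. The zero columns
remain zero along any greedy path, so we omit them. Put $\eta=\varepsilon^{m-2}$. The
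constants below do not depend on $\varepsilon$, on the step $j$ or on the path, and $o(1)$
refers to $\varepsilon\to0$.

Write $R_j=C^*-C^{(j)}$ for the residual, with columns $r_{jk}$ and norm
$\delta_j=\|R_j\|_F$. For small $\varepsilon$, the ball of radius $3\varepsilon$ about
$c_k^*$ lies in $\mathcal O_k$. On this ball $\nabla^2f_k=I+O(\eta)$, and the third
derivatives are $O(\eta/\varepsilon)$. In particular,
\begin{equation}\label{eq:nearquad}
f_k(c_k^*-r)-f_k(c_k^*)=\tfrac12\|r\|^2\{1+O(\eta)\}\qquad(\|r\|\le3\varepsilon).
\end{equation}
Since $\delta_0<\sqrt2\varepsilon$, convexity confines the set $\{L\le L(0)\}$ to
residuals of norm at most $2\varepsilon$. All points of greedy paths are therefore regular,
and by Lemma~\ref{le:transfer} it suffices to bound $\delta_M$.

Let $G_j$ have columns $g_{jk}=\nabla\psi_k(c_k^*)-\nabla\psi_k(c_k^*-r_{jk})$, and put
$H_k=\nabla^2\psi_k(c_k^*)$. Then
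\begin{equation}\label{eq:grad}
g_{jk}=r_{jk}+O(\eta\|r_{jk}\|),\qquad g_{jk}=H_kr_{jk}+O(\eta\delta_j^2/\varepsilon).
\end{equation}
If $\delta_{j-1}>0$, the $j$th increment is nonzero. Write it as
$R_{j-1}-R_j=d_ju_jv_j\T$ with $d_j>0$ and unit vectors $u_j,v_j$. Its first-order
conditions are
\begin{equation}\label{eq:foc}
G_jv_j=0,\qquad u_j\T G_j=0 .
\end{equation}

\paragraph{Step 1: the upper bound.}
Let $j\ge1$ and $\delta_j>0$. Since $G_j$ has two columns, \eqref{eq:foc} gives
$G_j=\gamma_jz_jw_j\T$, where $\|z_j\|=1$, $w_j=\pm(-v_{j2},v_{j1})\T$ and
$\gamma_j=\delta_j\{1+O(\eta)\}$. Thus $G_j$ is an admissible next increment. By
\eqref{eq:nearquad} and \eqref{eq:grad},
\begin{equation}\label{eq:contract}
\delta_{j+1}\le K\eta\,\delta_j .
\end{equation}
This also holds if $\delta_j=0$, and it proves the upper bound.

It follows that $d_{j+1}u_{j+1}v_{j+1}\T=G_j+O(\eta\delta_j)$. So
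$d_{j+1}=\delta_j\{1+O(\eta)\}$ and, after a choice of signs, $u_{j+1}=z_j+O(\eta)$. By
\eqref{eq:grad}, $r_{jk}=\gamma_jw_{jk}\{u_{j+1}+O(\eta)\}$. Each column is optimized
separately along $u_{j+1}$, so $\|r_{j+1,k}\|=O(\eta\delta_j|w_{jk}|)$. Therefore
$v_{j+1,k}=w_{jk}\{1+O(\eta)\}$. Applying this twice, for $j\ge2$ with $\delta_j>0$,
\begin{equation}\label{eq:zigzag}
v_{j+1,k}=\pm v_{j-1,k}\{1+O(\eta)\}\qquad(k=1,2),
\end{equation}
with a common sign.

\paragraph{Step 2: the path cannot speed up abruptly.}
The following argument is modeled on the zigzag of steepest descent \citep{akaike1959}.
Let $j\ge2$ and $\delta_j>0$, and put $\chi_k=u_j\T H_ku_{j+1}$. From \eqref{eq:grad} and
\eqref{eq:foc},
\begin{align*}
0&=u_j\T g_{jk}=d_{j+1}v_{j+1,k}\chi_k+O(\delta_{j+1}+\eta\delta_j^2/\varepsilon),\\
0&=u_{j+1}\T G_{j-1}v_{j-1}
=d_j\sum_kv_{j-1,k}v_{jk}\chi_k+u_{j+1}\T R_jv_{j-1}
+O(\eta\delta_j+\eta\delta_{j-1}^2/\varepsilon).
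\end{align*}
The second line uses the symmetry of $H_k$. Write $\varrho_j=\delta_j/\delta_{j-1}$. The
first line and \eqref{eq:zigzag} give
$|v_{j-1,k}\chi_k|=O(\varrho_{j+1}+\eta\delta_j/\varepsilon)$. By \eqref{eq:contract} and
\eqref{eq:zigzag}, $|u_{j+1}\T R_jv_{j-1}|=\delta_j\{1+O(\eta)\}$. The second line now
gives $\varrho_j=O(\varrho_{j+1}+\eta\delta_{j-1}/\varepsilon)$. Using \eqref{eq:contract}
again, there is a constant $K_1\ge1$ such that
\begin{equation}\label{eq:ratio}
\varrho_j\le K_1\varrho_{j+1}+(K_1\eta)^{j-1}.
\end{equation}

\paragraph{Step 3: the first three residuals.}
Since $t<1$, the best unit-rank approximation of $A$ is unique. So \eqref{eq:nearquad}
gives $R_1/\varepsilon\to t\,a_2e_2\T$. With \eqref{eq:contract}, and up to signs,
$v_1\to e_1$, $u_2\to a_2$ and $v_2\to e_2$. The expansion of $\nabla\psi_k$ gives
\[
g_{1k}=r_{1k}+\varepsilon\eta\{\nabla P_k(A_k)-\nabla P_k(e_{1k}a_1)+o(1)\}.
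\]
As $G_1v_1=0$, we obtain
\[
(I-u_2u_2\T)R_2v_1=(I-u_2u_2\T)R_1v_1=-\varepsilon\eta\{J+o(1)\}.
\]
By \eqref{eq:grad}--\eqref{eq:contract}, both $u_2\T R_2$ and $R_2v_2$ are
$O(\varepsilon\eta^2)$. Hence $R_2=-\varepsilon\eta\{Je_1\T+o(1)\}$. Since $J\ne0$, this
gives $\delta_2\asymp\varepsilon\eta$ and $u_3\to\pm J/\|J\|$, which is orthogonal to $a_2$.

Next, $g_{2k}=r_{2k}+\eta\{\nabla^2P_k(A_k)+o(1)\}r_{2k}$. So $G_2v_2=0$ gives
$R_2v_2=\varepsilon\eta^2\{SJ+o(1)\}$, and
\[
a_2\T(I-u_3u_3\T)R_3v_2=a_2\T(I-u_3u_3\T)R_2v_2=\varepsilon\eta^2\{a_2\T SJ+o(1)\}.
\]
By Lemma~\ref{le:choice}, $\varrho_3\ge\kappa_0\eta$ for some $\kappa_0>0$ and all small
$\varepsilon$.

\paragraph{Step 4: induction.}
Take $\varepsilon_0$ so small that $K_1^2\eta\le\min(1/2,\kappa_0/4)$. Let $j\ge4$ and
suppose $\delta_{j-1}>0$. Applying \eqref{eq:ratio} at the indices $3,\dots,j-1$ gives
\[
\kappa_0\eta\le K_1^{j-3}\varrho_j+\sum_{i\ge3}K_1^{i-3}(K_1\eta)^{i-1}
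\le K_1^{j-3}\varrho_j+2K_1^2\eta^2 .
\]
Thus $\varrho_j\ge\frac12\kappa_0K_1^{3-j}\eta>0$, and the induction continues. Multiplying
these bounds gives $\delta_M\ge K^{-M^2}\varepsilon\eta^{M-1}$ for all $M$. \qed

\subsection{Proof of Theorem \ref{th:class}}

We may assume $\Gamma=I$. Fix an outcome and a unit vector $e$. Put $X=e\T x$, and write
$\mu=b'(\theta)$ with $\theta\in\Theta$. The profiled intercept $\beta(t)$ at $c=te$ and
the function $\Psi(t)=\psi(te)$ satisfy
\begin{equation}\label{eq:profile}
\E\, b'\{\beta(t)+tX\}=b'(\theta),\qquad \Psi'(t)=\E\, Xb'\{\beta(t)+tX\}.
\end{equation}

\begin{lemma}\label{le:quad}
Suppose that the outcome is Gaussian, or that it has type $N$ and
$x\sim\mathcal U_{p,N}$. Then $\psi(c)=\psi(0)+b''(\theta)\|c\|^2/2$ on a ball about the
origin contained in $\mathcal O$. The ball is all of $\R^p$ for Gaussian outcomes and for
$N=\infty$.
\end{lemma}

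\begin{proof}
The Gaussian case is immediate. For $N=\infty$, take $\beta(t)=\theta-st^2/2$ in
\eqref{eq:profile}, which gives $\Psi'(t)=b''(\theta)t$. This is the familiar closed form
of the expected Poisson likelihood \citep{ramirez2014}.

For $N<\infty$, translate and reflect the natural parameter so that
$b''(\theta)=a(-\theta)^{-N/2}$ on $(-\infty,0)$. We have $X=\sqrt N\,U$, where $U$ has
density proportional to $(1-u^2)^{(N-3)/2}$ on $(-1,1)$. For $|z|<1$, set
\[
\beta=\theta(1+z^2),\qquad t=-2\theta z/\sqrt N,\qquad\text{so that}\qquad
\beta+tX=\theta(1-2zU+z^2).
\]
Then $(\beta,te)\in\mathcal D$. For $N>2$ we use the Gegenbauer generating function, and
for $N=2$ its Chebyshev counterpart:
\[
(1-2zU+z^2)^{1-N/2}=1+(N-2)zU+\cdots,\qquad -\log(1-2zU+z^2)=2zU+\cdots .
\]
Both series converge uniformly on $[-1,1]$. The omitted terms are orthogonal polynomials
of degree at least two for the law of $U$. In both cases we obtain
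\[
b'(\beta+tX)=b'(\theta)+b''(\theta)\,tX+(\text{a term orthogonal to }1\text{ and }X).
\]
So $\beta$ solves the first equation in \eqref{eq:profile}, and $\Psi'(t)=b''(\theta)t$ for
$|t|<2|\theta|/\sqrt N$. For integer $N$, the first of these facts is Newton's shell
theorem.
\end{proof}

\paragraph{(c) implies (a).}
Use the standardized coordinates of Section~\ref{s:bias}. By Lemma~\ref{le:quad},
$f_k(c)=f_k(c_k^*)+\|c-c_k^*\|^2/2$ on a ball about the origin, provided that the ball
contains $c_k^*$. Take $C^*$ so small that its radius exceeds $\sqrt2\|c_k^*\|$ for every
$k$. This is no restriction when the radii are infinite.

Suppose $C=\Pi C^*$ for an orthogonal projection $\Pi$, as holds at the start with
$\Pi=0$. For a unit vector $u$, the point $c_k+uu\T(c_k^*-c_k)$ has norm at most
$\|\Pi c_k^*\|+\|(I-\Pi)c_k^*\|\le\sqrt2\|c_k^*\|$. It lies in the ball, so by convexity it
minimizes $f_k$ on the whole line $c_k+\R u$. Hence $C$ is regular, and a greedy step adds
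a best unit-rank approximation of $(I-\Pi)C^*$ in Frobenius norm. If this residual is
nonzero, the next point is $(\Pi+uu\T)C^*$ for one of its leading left singular vectors
$u$, and the rank of the residual falls by one. Every greedy path thus reaches $C^*$ after
$\rank(C^*)$ steps, and Lemma~\ref{le:transfer} gives (a). Clearly (a) implies (b).

\paragraph{(b) implies (c).}
By Theorem~\ref{th:bias}, (b) forces $m(\mu)=\infty$ for every $\mu$. Take a non-Gaussian
outcome, so that $V=b''$ is not constant. Put $\alpha_j=\E X^j$. From \eqref{eq:profile},
$\beta(t)=\theta-V't^2/(2V)+O(t^3)$ and
\begin{equation}\label{eq:taylor}
\Psi(t)-\Psi(0)=\frac V2t^2+\frac{V'\alpha_3}6t^3
+\Big(\frac{V''\alpha_4}{24}-\frac{(V')^2}{8V}\Big)t^4+O(t^5),
\end{equation}
where $V$ and its derivatives are evaluated at $\theta$. Hence $\alpha_4VV''=3(V')^2$ on
$\Theta$, for every direction $e$. Since $V'\not\equiv0$, the moment $\alpha_4$ does not
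depend on $e$. With $\kappa=3/\alpha_4-1$, the equation becomes $(V'/V)'=\kappa(V'/V)^2$.
Its nonconstant solutions are
\[
V=ae^{s\theta}\quad(\kappa=0),\qquad V=a|\theta-\theta_0|^{-1/\kappa}\quad(\kappa\ne0).
\]
By Landau's theorem, a finite endpoint of the interval of convergence of the Laplace
transform of a positive measure is a singular point of the transform. So $\Theta=\R$ if
$\kappa=0$, and otherwise $\Theta$ is a half-line with endpoint $\theta_0$.

The case $\kappa<0$ is the known gap in the Tweedie family \citep{jorgensen1987}, and it
is excluded as follows. As $\theta\to\theta_0$, the functions $b$ and $b'$ would have
finite limits $b_0$ and $\mu_0$, while $V\to0$. By Fatou's lemma,
$(y-\mu_0)^2e^{\theta_0y-b_0}$ would integrate to zero, so the base measure would be
concentrated at a point.

Thus $\kappa\ge0$, and the outcome has type $N=2/\kappa\in(0,\infty]$. This $N$ is
determined by the law of $x$, so all non-Gaussian outcomes share it. If $N<\infty$, then
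$\alpha_4=3N/(N+2)$. Averaging over a uniform direction $e$ gives
\[
\alpha_4=\frac{3\,\E\|x\|^4}{p(p+2)}\ge\frac{3p}{p+2},
\]
so $N\ge p$.

It remains to identify the law of $x$. By \eqref{eq:profile}, the coefficient of $t^i$ in
$\beta(t)$ depends on the law of $X$ only through $\alpha_1,\dots,\alpha_i$. The
coefficient of $t^j$ in $\Psi$ is therefore $b^{(j)}(\theta)\alpha_j/j!$ plus a term that
involves only $b$, $\theta$ and $\alpha_1,\dots,\alpha_{j-1}$. By \eqref{eq:type},
$b^{(j)}(\theta)\ne0$ for all $j\ge2$. So the vanishing of all coefficients with $j\ge3$,
together with $\alpha_1=0$ and $\alpha_2=1$, determines every moment of $X$. By
Lemma~\ref{le:quad}, the one-dimensional marginal of $\mathcal U_{p,N}$ solves the same
equations. This marginal is bounded or normal, and hence determined by its moments. Every
projection $e\T x$ therefore has this law, and the Cram\'er--Wold theorem gives
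$x\sim\mathcal U_{p,N}$. \qed

\end{document}
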